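# When Do Many Wasserstein Balls Intersect? Sharp Helly Constants and the Optimality of Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker with several estimates of a distribution can combine them by intersecting Wasserstein balls, provided that the intersection is non-empty. For two balls, one transportation problem decides this. We ask what can be concluded about many balls when every $k$ of them intersect: by what factor must the radii grow so that all of them do? For the Euclidean 2-Wasserstein distance in any dimension $d\ge3$, the worst-case factor is exactly $\sqrt{2k/(k-1)}$. It stays above $\sqrt2$ however large $k$ is, whereas its counterpart in Hilbert space tends to one. We also find the exact Euclidean factor for every order $p\ge2$, and its limit $2^{\max\{1/p,\,1-1/p\}}$ for every $p>1$. Under the $\ell_1$-norm, the limit is $2(1-\frac1{2d})^{1/p}$ for $p\ge2$. Each guarantee is achieved by a mixture of the centers whose weights depend only on pairwise distances and radii. In the worst case, no other distribution does better.

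## 1. Introduction

Distributionally robust optimization (DRO) protects a decision against every distribution in an ambiguity set. When several estimators are available, each supplies a set of its own, and their intersection retains what they agree on. This paper studies how far agreement within small groups of estimators implies agreement among all of them.

### 1.1. Background

Wang et al. (2024) address covariate shift by intersecting two Wasserstein balls, one around a nonparametric estimator and one around a parametric estimator. Their appendix extends the model to $M$ discrete centers:

$$
\min_{z}\ \sup_{\nu\in\mathcal A}\ \mathbb E_{Y\sim\nu}[c(z,Y)],\qquad 
\mathcal A=\{\nu:\ \mathcal W_p(\nu,\mu_m)\le\varepsilon_m\ \ \forall m\in[M]\}.
$$

For $M=2$, their Proposition 1 shows that $\mathcal A\neq\emptyset$ if and only if $\mathcal W_p(\mu_1,\mu_2)\le\varepsilon_1+\varepsilon_2$. For larger $M$, non-emptiness is left as an assumption, and the reformulation has on the order of $n^M$ constraints when each center has $n$ atoms. To reduce the computational burden of the two-ball model, they also introduce a surrogate centered at a mixture of the estimators.

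### 1.2. Motivation and Contribution

A natural extension of the two-ball criterion is to test the balls $k$ at a time. The following constant measures what such tests miss.

**Definition 1 (Helly Constant).** Fix $p\ge1$, a norm on $\mathbb R^d$, and $k\ge2$. A finite family of balls $\mathbb B(\mu_m,\varepsilon_m)$ with finitely supported centers is *$k$-wise compatible* if any $k$ or fewer of them have a common member. We write $H_k$ for the infimum of all $H$ such that every $k$-wise compatible family satisfies $\bigcap_m\mathbb B(\mu_m,H\varepsilon_m)\ne\emptyset$.

The constant $H_k$ is non-increasing in $k$. It is at most $2$, because the center of the smallest ball lies in all the doubled balls. Two special cases suggest that it should tend to one.

**Example 1.** (i) If the centers are point masses, then replacing $\nu$ by the point mass at its mean increases no distance. By Helly's theorem, $(d+1)$-wise compatibility implies $\mathcal A\ne\emptyset$.

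(ii) If $d=1$ and $p=2$, quantile functions identify the distributions with a convex subset of a Hilbert space. There the classical factor $\sqrt{k/(k-1)}$ suffices.

We show that this intuition fails from dimension three on, and we compute by how much.

**A guarantee from mixtures:** For every norm and every $p\ge1$, some mixture of the centers lies in all the balls once the radii are multiplied by an explicit constant.

**Exact constants:** For $d\ge3$ and the Euclidean norm, this constant equals $H_k$ for all $k$ and all $p\ge2$. It gives the limit of $H_k$ for all $p>1$. Under the $\ell_1$-norm used by Wang et al. (2024), it equals $H_k$ when $p\ge2$ and $2d$ divides $k$.

**A barrier for every norm:** For $d\ge3$ and $p>1$, we have $H_k\ge\sqrt2$ for every norm and every $k$. Under the $\ell_1$-norm, $H_k\ge2-1/d$, so tests of any fixed size barely improve on doubling the radii. For $p=1$ and the $\ell_1$-norm, $H_k\to2$ as $d\to\infty$.

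### 1.3. Literature Review

*Intersections of Ambiguity Sets.* The two-ball criterion follows Proposition 5.3 of Taskesen et al. (2021). Rychener et al. (2024) show that multi-ball DRO is NP-hard in general and tractable when $M$ or $d$ is fixed. Li and Wu (2026) treat a conditional version. Şen et al. (2026) develop approximations that detect emptiness only through moments, and they enforce feasibility by calibrating the radii to a barycenter. We are not aware of earlier results on $H_k$ for Wasserstein balls in dimension $d\ge3$.

*Helly-Type Theorems.* The constant $H_2$ is an expansion constant in the sense of Grünbaum (1960). In Hilbert space, small subfamilies determine the answer up to an error that vanishes as $k$ grows (Bădoiu and Clarkson 2008, Adiprasito et al. 2020). Our upper bound combines the sampling argument familiar from this area with the gluing of couplings. For $p=2$ it is a $k$-point form of the inequality of Lang and Schroeder (1997) and Sturm (1999). Von Lindheim (2023) uses related estimates to approximate barycenters. The main work here lies in the matching lower bound.

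*Geometry of Wasserstein Spaces.* Andoni et al. (2018) embed the $1/p$-th power of any finite metric almost isometrically in the $p$-Wasserstein space over $\mathbb R^3$, for $p>1$. We borrow their device of passing mass cheaply along dense chains of atoms. Their theorem does not yield our result, for two reasons. An embedding controls only the embedded distributions, whereas we must exclude all distributions. Moreover, inside the $1/p$-th power of a metric the factor $2^{1/p}$ always suffices, and our exact constants are larger. For $p=1$ we use cosets in the Hamming cube, an idea from Bourgain (1986) and Khot and Naor (2006).

**Paper Outline.** Section 2 proves the upper bound and Section 3 establishes its sharpness. Section 4 lists the cases we do not settle. The longer proofs are in the e-companion.

**Notations:** We write $[n]=\{1,\dots,n\}$, $e_m$ for a coordinate vector, and $\mathbf 1_S$ for the indicator vector of a set $S$. For a norm $\|\cdot\|$ on $\mathbb R^d$ and $1\le p<\infty$, $\mathcal W_p^p(\nu,\mu)$ is the minimum of $\mathbb E\|Y-X\|^p$ over couplings of $Y\sim\nu$ and $X\sim\mu$. The ball $\mathbb B(\mu,\varepsilon)$ consists of all distributions $\nu$ on $\mathbb R^d$ with $\mathcal W_p(\nu,\mu)\le\varepsilon$. For $p>1$ we set $q=1/(p-1)$.

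## 2. A Mixture in the Inflated Intersection

The upper bound involves only $k$ points of the ground space. Let $\kappa_k$ be the smallest constant such that

$$
\sum_{i,j\in[k]}\|x_i-x_j\|^p\le(k-1)\,\kappa_k\sum_{i\in[k]}\|x_i\|^p\qquad\forall x_1,\dots,x_k\in\mathbb R^d. \tag{1}
$$

**Theorem 1 (Mixture Guarantee).** *Suppose that the balls $\mathbb B(\mu_m,\varepsilon_m)$, $m\in[M]$, are $k$-wise compatible, and let $D_{im}=\mathcal W_p^p(\mu_i,\mu_m)$. Then there is a probability vector $w$ such that*

$$
\mathcal W_p^p\Big(\sum_iw_i\mu_i,\ \mu_m\Big)\le\sum_iw_iD_{im}\le\kappa_k\,\varepsilon_m^p\qquad\forall m\in[M].
$$

*In particular, $H_k\le\kappa_k^{1/p}$.*

*Proof:* Fix a probability vector $\lambda$ on $[M]$ and draw $\xi_1,\dots,\xi_k$ independently from it. The sampled balls have a common member $\nu$. Glue optimal couplings to obtain $Y\sim\nu$ and $X_i\sim\mu_{\xi_i}$ with $\mathbb E\|X_i-Y\|^p\le\varepsilon_{\xi_i}^p$. Applying (1) to $x_i=X_i-Y$ gives

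$$
\sum_{i\ne j}D_{\xi_i\xi_j}\le(k-1)\kappa_k\sum_i\varepsilon_{\xi_i}^p .
$$

Averaging over the sample yields $\lambda^\top D\lambda\le\kappa_k\sum_m\lambda_m\varepsilon_m^p$. Taking $w=\lambda$ therefore shows that

$$
\max_\lambda\min_w\ \sum_{i,m}w_i\lambda_m\,(D_{im}-\kappa_k\varepsilon_m^p)\le0 .
$$

The minimax theorem gives one $w$ that works for every $m$, which is the second inequality. The first follows by mixing optimal couplings. ∎

**Proposition 1 (Bounds on $\kappa_k$).**

1. *For every norm, $\kappa_k\le2^p$.*
2. *For the Euclidean norm and $1\le p\le2$, $\kappa_k\le 2k/(k-1)$.*
3. *For the Euclidean norm and $p\ge2$, $\kappa_k\le\frac2{k-1}\big(\lfloor k/2\rfloor^q+\lceil k/2\rceil^q\big)^{p-1}$.*
4. *For the $\ell_1$-norm and $p\ge2$, $\kappa_k\le2^p\big(1-\frac1{2d}\big)\frac k{k-1}$.*

The proof is in Section EC.1. Part 3 corresponds to the largest eigenvalue of the $p$-Laplacian of a complete graph (Amghibech 2003), and we include a direct argument.

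## 3. Sharpness of the Mixture Guarantee

### 3.1. Main Results

**Theorem 2 (Helly Constants of Wasserstein Balls).** *Let $d\ge3$, $1<p<\infty$, and $k\ge2$.*

1. *For every norm, $H_k\ge2^{\max\{1/p,\,1-1/p\}}\ge\sqrt2$.*
2. *For the Euclidean norm, $\lim_{k\to\infty}H_k=2^{\max\{1/p,\,1-1/p\}}$. If $p\ge2$, then*
$$
H_k^p=\frac2{k-1}\Big(\lfloor k/2\rfloor^{q}+\lceil k/2\rceil^{q}\Big)^{p-1}.
$$
*In particular, $H_k=\sqrt{2k/(k-1)}$ when $p=2$.*
3. *For the $\ell_1$-norm, $H_k=2$ if $k\le2d$, and $H_k\ge2(1-\frac1{2d})^{1/p}$ for all $k$. If $p\ge2$, this lower bound is the limit of $H_k$, and whenever $2d$ divides $k$,*
$$
H_k^p=2^p\Big(1-\frac1{2d}\Big)\frac k{k-1}.
$$

Table 1 evaluates these formulas for $p=2$. The Euclidean Wasserstein constant is exactly $\sqrt2$ times the Hilbert space constant for every $k$.

**Table 1.** Inflation required after $k$-wise tests

| Balls | $k=2$ | $k=3$ | $k=6$ | $k=12$ | $k\to\infty$ |
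|---|---|---|---|---|---|
| Infinite-dimensional Hilbert space (classical) | 1.414 | 1.225 | 1.095 | 1.044 | 1 |
| $\mathcal W_2$, Euclidean norm, $d\ge3$ | 2 | 1.732 | 1.549 | 1.477 | 1.414 |
| $\mathcal W_2$, $\ell_1$-norm, $d=3$ | 2 | 2 | 2 | 1.907 | 1.826 |

**Remark 1 (Calibrating the Radii).** Consider the Euclidean $\mathcal W_2$, and let $t_*$ be the smallest multiplier of given positive radii that makes $\mathcal A$ non-empty. Define $t_{\rm mix}$ by the linear program

$$
t_{\rm mix}^2=\min_w\max_m\sum_iw_iD_{im}/\varepsilon_m^2 .
$$

Letting $k\to\infty$ in Theorem 1 gives $t_*\le t_{\rm mix}\le\sqrt2\,t_*$. By Theorem 2, the smallest multiplier that passes all $k$-ball tests can underestimate $t_*$ by a factor greater than $\sqrt2$. Pairwise distances thus give a better worst-case guarantee than these tests, for every fixed $k$.

### 3.2. Lower Bounds from Stars

We call unit vectors $a_1,\dots,a_L$, with $L\ge2$, a *star* if $\|sa_l-ta_{l'}\|=s+t$ for all $s,t\ge0$ and $l\ne l'$. Every norm has the star $\{a,-a\}$, and the $\ell_1$-norm has the star $\{\pm e_1,\dots,\pm e_d\}$. Given a surjective map $\chi:[k]\to[L]$, define

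$$
\tau=\frac{\#\{(i,j):\chi(i)\ne \chi(j)\}}{k(k-1)},\qquad s_*=\min_{y\in\mathbb R^d}\frac1k\sum_{i\in[k]}\|y-a_{\chi(i)}\|^p .
$$

**Theorem 3 (Realization of a Star).** *Let $d\ge3$ and $p>1$. For every star and every such $\chi$, we have $H_k^p\ge2^p\tau/s_*$. This bound is approached by balls of equal radius whose centers share one finite support.*

We describe the idea here and give the full proof in Section EC.2. Each point of a large box in $\mathbb Z^M$ is represented by a dense web of atoms in $\mathbb R^d$, called a *conductor*, within which transport is almost free. Conductors approach one another only at *junctions*, where their tips form a copy of the star. The center $\mu_m$ adds one unit of mass, spread over a sub-box shifted in direction $e_m$.

Every $k$-set $S\subseteq[M]$ has junctions of its own, and mass placed in their gaps serves each $\mu_j$, $j\in S$, at cost about $s_*$. Each junction helps at most $k$ of the $M$ centers. A dual certificate shows that serving all of them costs about $2^p\tau$.

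*Proof of Theorem 2:* Use the star $\{a,-a\}$, with $\alpha$ indices on one leg and $\beta=k-\alpha$ on the other. Then $\tau=2\alpha\beta/(k(k-1))$, and minimizing along the segment gives

$$
s_*\le\frac{2^p}k\min_{0\le\theta\le1}\big\{\alpha\theta^p+\beta(1-\theta)^p\big\}=\frac{2^p\alpha\beta}{k(\alpha^q+\beta^q)^{p-1}} .
$$

Theorem 3 yields

$$
H_k^p\ge\frac2{k-1}(\alpha^q+\beta^q)^{p-1}. \tag{2}
$$

Taking $\alpha=1$ gives $H_k^p\ge2$. Splitting $2k$ indices evenly gives $H_k^p\ge H_{2k}^p\ge2^{p-1}$. This proves part 1. Part 2 follows from part 1, from (2) with $\alpha=\lfloor k/2\rfloor$, and from Theorem 1 with Proposition 1.

For part 3, use the signed coordinate vectors. The choice $y=0$ gives $s_*\le1$. If $k\le2d$, assign distinct legs to all indices, so that $\tau=1$. If $2d$ divides $k$, assign the legs evenly, so that $\tau=(1-\frac1{2d})\frac k{k-1}$. Theorem 1 and Proposition 1 supply the upper bounds. The remaining statements follow from monotonicity in $k$. ∎

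### 3.3. The 1-Wasserstein Distance

For $p=1$, subdividing a path does not reduce its cost, so the conductors of Theorem 3 are unavailable. Under the $\ell_1$-norm, extra dimensions can take their place.

**Proposition 2.** *Under the $\ell_1$-norm, if $M>k$ and $d\ge k\binom Mk$, then $H_k\ge2(1-k/M)$ for every $p\ge1$. Hence $H_k\to2$ as $d\to\infty$.*

*Proof:* Form the connected bipartite graph that joins each $k$-set $S\subseteq[M]$ to its elements, and let $E$ be its edge set. We may take $\mathbb R^d=\mathbb R^E$, since discarding extra coordinates increases no distance. For $x\in\{0,1\}^E$, let $T(x)$ be the symmetric difference of $\{1\}$ and the set of vertices of odd degree in $x$. For each vertex $v$, let $\mu_v$ be uniform on the non-empty set $F_v=\{x:T(x)=\{v\}\}$.

If $m\in S$, flipping coordinate $(S,m)$ is a bijection from $F_S$ to $F_m$. Hence $\mu_S\in\mathbb B(\mu_m,1)$, and the unit balls around $\mu_1,\dots,\mu_M$ are $k$-wise compatible.

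For $x\in\{0,1\}^E$, we have $\operatorname{dist}(x,F_m)\le1$ only if $T(x)=\{m\}$, or $T(x)=\{S\}$ with $m\in S$, or $T(x)=\{S,m,m'\}$. This allows at most $k$ values of $m$, so

$$
\frac1M\sum_m\operatorname{dist}(x,F_m)\ge2(1-k/M). \tag{3}
$$

Given $y\in\mathbb R^E$, clip it to $[0,1]^E$ and round each coordinate without bias to obtain $\hat y\in\{0,1\}^E$. Then $\|y-x\|_1\ge\mathbb E\|\hat y-x\|_1$ for every $x\in\{0,1\}^E$, so (3) also holds at $y$. Finally, every $\nu$ satisfies $\mathcal W_p(\nu,\mu_m)\ge\int\operatorname{dist}(y,F_m)\,d\nu(y)$. Averaging over $m$ completes the proof. ∎

## 4. Conclusion and Future Research

For $d\ge3$ and $p>1$, compatibility of all groups of a fixed size does not make a family of Wasserstein balls even approximately compatible. A mixture of the centers restores feasibility at a constant inflation. In the cases identified in Theorem 2, that constant is optimal among all distributions.

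Several cases are not settled here. We do not determine $H_k$ in the plane, where our conductors cannot cross, or for $p=1$ in a fixed dimension. For $1<p<2$, we obtain the Euclidean limit but not the value for each $k$, and only bounds on the $\ell_1$ limit. Our examples also use very many atoms. It would be useful to identify conditions on kernel and residual-based estimators under which smaller constants hold.

---

# E-Companion

## EC.1. Proofs for Section 2

**Proof of Proposition 1.**

*Part 1.* Sum $\|x_i-x_j\|^p\le2^{p-1}(\|x_i\|^p+\|x_j\|^p)$ over $i\ne j$.

*Part 2.* By Schoenberg (1938), for $0<p\le2$ there is a map $\Phi$ into a Hilbert space with $\Phi(0)=0$ and $\|\Phi(x)-\Phi(x')\|^2=\|x-x'\|_2^p$. Apply $\sum_{i,j}\|h_i-h_j\|^2\le2k\sum_i\|h_i\|^2$ to $h_i=\Phi(x_i)$.

*Part 3.* For a standard Gaussian vector $G$, the quantity $\mathbb E|G^\top x|^p$ is a constant multiple of $\|x\|_2^p$. It therefore suffices to treat real numbers $x_i$. Suppose that $\alpha$ of them are non-negative and $\beta$ are negative, and put $z_i=|x_i|^{p/2}$. We show that

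$$
\sum_{i<j}|x_i-x_j|^p\le(\alpha^q+\beta^q)^{p-1}\sum_iz_i^2 . \tag{EC.1}
$$

Two numbers in the same sign class satisfy $|x_i-x_j|^p\le(z_i-z_j)^2$. This proves (EC.1) when $\alpha\beta=0$. Otherwise, set

$$
\theta=\frac{\beta^q}{\alpha^q+\beta^q},\qquad A=\theta^{2-p}\ge1,\qquad B=(1-\theta)^{2-p}\ge1 .
$$

For $x_i\ge0>x_j$, convexity of $t\mapsto t^{p/2}$ gives $|x_i-x_j|^p\le(\sqrt A\,z_i+\sqrt B\,z_j)^2$. Let $\Sigma_\pm$ and $T_\pm$ be the sums of $z_i$ and of $z_i^2$ over the two classes. The left side of (EC.1) is at most

$$
(\alpha+\beta A)T_++(\beta+\alpha B)T_--\Sigma_+^2-\Sigma_-^2+2\sqrt{AB}\,\Sigma_+\Sigma_- .
$$

Now use $2\sqrt{AB}\,\Sigma_+\Sigma_-\le B\Sigma_+^2+A\Sigma_-^2$, followed by $\Sigma_+^2\le\alpha T_+$ and $\Sigma_-^2\le\beta T_-$. The result is $(\beta A+\alpha B)(T_++T_-)$, and $\beta A+\alpha B=(\alpha^q+\beta^q)^{p-1}$. This proves (EC.1). Since $q\le1$, the coefficient is largest for the balanced split.

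*Part 4.* Let $r_i=\|x_i\|_1$ and $z_i=r_i^{p/2}$. Write the positive and negative parts of $x_i$ as $(x_i^+,x_i^-)=r_i\pi_i$, where $\pi_i$ is a probability vector in $\mathbb R^{2d}$. With $t_{ij}=\pi_i^\top\pi_j\in[0,1]$,

$$
\begin{aligned}
\|x_i-x_j\|_1&=r_i+r_j-2\sum_l\min\{r_i\pi_{il},\,r_j\pi_{jl}\}\\
&\le r_i+r_j-2t_{ij}\min\{r_i,r_j\}=(1-t_{ij})(r_i+r_j)+t_{ij}|r_i-r_j| .
\end{aligned}
$$

We have $(r_i+r_j)^p\le2^{p-2}(z_i+z_j)^2$ and $|r_i-r_j|^p\le2^{p-2}(z_i-z_j)^2$. By convexity,

$$
\|x_i-x_j\|_1^p\le2^{p-2}\big[(z_i+z_j)^2-4t_{ij}z_iz_j\big].
$$

Moreover, $\sum_{i,j}t_{ij}z_iz_j=\|\sum_iz_i\pi_i\|_2^2\ge(\sum_iz_i)^2/(2d)$. Hence

$$
\sum_{i,j}\|x_i-x_j\|_1^p\le2^{p-2}\Big[2k\sum_iz_i^2+\Big(2-\frac2d\Big)\Big(\sum_iz_i\Big)^2\Big]\le2^p\Big(1-\frac1{2d}\Big)k\sum_ir_i^p .\qquad∎
$$

## EC.2. Proofs for Section 3

### EC.2.1. Technical Lemmas

The first lemma is the chain device of Andoni et al. (2018), in the form we need.

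**Lemma EC.1 (Relays).** *Let $P\subset\mathbb R^d$ be finite, $b=\sum_{x\in P}\delta_x$, and $Z=|P|+1$. Let $X_0,\dots,X_r$ be a random chain, of random finite length, whose interior points lie in $P$. Then*

$$
\mathcal W_p^p\Big(\frac{b+\mathrm{Law}(X_0)}Z,\ \frac{b+\mathrm{Law}(X_r)}Z\Big)\le\frac1Z\,\mathbb E\sum_{i<r}\|X_{i+1}-X_i\|^p .
$$

*Proof:* Erasing loops does not increase the cost, so assume that the interior points are distinct. Let $\omega_x\le1$ be the probability that $x$ is an interior point. The measure

$$
\frac1Z\Big(\mathbb E\sum_{i<r}\delta_{(X_i,X_{i+1})}+\sum_{x\in P}(1-\omega_x)\,\delta_{(x,x)}\Big)
$$

is a coupling with the stated marginals and cost. ∎

The second lemma says that shifting a wide box by a random vector is almost the same as shifting it by the mean.

**Lemma EC.2 (Averaging of Shifts).** *Let $U$ be uniform on $[N]^M$. Let $\zeta\in\mathbb Z^M$ be independent of $U$, with $\|\zeta\|_1\le K$ and $\mathbb E\zeta\in\mathbb Z^M$. Then $U+\zeta$ and $U+\mathbb E\zeta$ admit a coupling with expected $\ell_1$-distance at most $4K^2/N$.*

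*Proof:* Let $f$ be 1-Lipschitz on $(\mathbb Z^M,\ell_1)$, and set $F(z)=\mathbb Ef(U+z)$ and $\Delta_iF(z)=F(z+e_i)-F(z)$. A unit shift changes the probability vector of $U$ by $2/N$ in $\ell_1$-norm, and $|\Delta_if|\le1$. Therefore $|\Delta_iF(z)-\Delta_iF(0)|\le2\|z\|_1/N$. Summing along a shortest lattice path gives

$$
\Big|F(z)-F(0)-\sum_iz_i\Delta_iF(0)\Big|\le2\|z\|_1^2/N .
$$

The affine terms cancel in $\mathbb EF(\zeta)-F(\mathbb E\zeta)$, so this difference is at most $4K^2/N$. Kantorovich–Rubinstein duality completes the proof. ∎

The third lemma is the only place where $d\ge3$ is used.

**Lemma EC.3 (Drawing a Network).** *Let $d\ge3$, let $a_1,\dots,a_L$ be a star, and let $V$ be a finite set of nodes. Consider a finite list of junctions, each a tuple $J=(v_1,\dots,v_r)$ of distinct nodes with $2\le r\le L$. Assume that every node occurs in some junction. For each $R\ge1$ there are points $o_J$, and connected finite unions of segments $C_v$ (the conductors), such that:*

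*(a) the tip $o_J+a_l$ belongs to $C_{v_l}$ for every $J$ and $l\le r$;*

*(b) distinct conductors are at distance at least $2$;*

*(c) if two or more conductors are within distance $R$ of a point, then all of them correspond to nodes of one junction.*

*Proof:* Choose well-separated points for the nodes and the junctions. At each junction draw the stubs $[o_J,o_J+a_l]$, $l\le r$. Join the outer end of each stub to its node by two segments through an intermediate point.

Choose these intermediate points one at a time. An unintended intersection confines the new point to a finite union of affine subspaces of dimension at most two, which we can avoid because $d\ge3$. Let $K_v$ be the union of the arcs at node $v$, including their stubs. Distinct sets $K_v$ meet only at junction points.

By compactness there are $r_0,r_1\in(0,1)$ with two properties:

- The closed ball of radius $r_0$ around $o_J$ meets the drawing only in the stubs of $J$.
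- If $x\in K_v$, $x'\in K_{v'}$, $v\ne v'$, and $\|x-x'\|\le r_1$, then $x$ is within $r_0/2$ of a junction point.

Dilate the drawing by a factor $\Lambda$ with $\Lambda r_1\ge2R$ and $\Lambda r_0\ge4R$, keeping the same notation. Obtain $C_v$ from $K_v$ by deleting the open unit ball around each junction point. This only shortens the stubs, so $C_v$ is connected and (a) holds.

Suppose that $x$ and $x'$ lie in different conductors and $\|x-x'\|\le2R$. Then $x$ is within $\Lambda r_0/2$ of some $o_J$. Every point of the drawing within $2R$ of $x$ thus lies on a stub of $J$, which proves (c). In addition, $x=o_J+sa_l$ and $x'=o_J+ta_{l'}$ with $s,t\ge1$ and $l\ne l'$. Hence $\|x-x'\|=s+t\ge2$, which proves (b). ∎

### EC.2.2. Proof of Theorem 3

Set $Q=k(k-1)$, so that $Q\tau$ is an integer. Fix $\eta\in(0,\frac12]$, an integer $M\ge2^{p+1}k/\eta^p$, an integer $N\ge1$, and $h>0$.

**Part 1. Construction of the centers.** The node set is $V=\{-Q,\dots,N+Q\}^M$. There are two kinds of junctions.

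- For each $k$-set $S\subseteq[M]$, bijection $\sigma:S\to[k]$, and $u\in[N]^M$, the junction $J(S,\sigma,u)$ has nodes
$$
v_l=u+Q\,\mathbf 1_{\{i\in S:\ \chi(\sigma(i))=l\}}-Q(1-\tau)\,\mathbf 1_S,\qquad l\in[L].
$$
These lie in $V$, and they are distinct because $\chi$ is surjective.
- Each pair of lattice neighbors in $V$ forms a two-node junction, which we call a *link*.

Within any junction, the nodes differ in at most $k$ coordinates, and by at most $Q$ in each. We call these coordinates *active* at the junction. Define linear potentials

$$
g_m(v)=\gamma\Big(v_m-\frac1M\sum_{i\in[M]}v_i\Big),\qquad\gamma=\frac{(2-\eta)^p}{Q(1+k/M)},
$$

where subscripts in this formula denote coordinates of $v$. Then $\sum_mg_m(v)=0$ for every $v$. For two nodes $v,v'$ of one junction,

$$
|g_m(v)-g_m(v')|\le
\begin{cases}(2-\eta)^p&\text{if $m$ is active},\\[2pt] 2^pk/M\le\eta^p/2&\text{otherwise.}\end{cases} \tag{EC.2}
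$$

Choose $R$ with $R^p\ge1+\max_{m,v,v'}|g_m(v)-g_m(v')|$, and draw the network by Lemma EC.3. Pick a base point $x_v\in C_v$ for each node.

Next choose a finite set $P\subset\bigcup_vC_v$ that contains all base points and tips. We require that any two points of $P$ in one conductor be joined by a chain in $P$ of cost $\sum_i\|X_{i+1}-X_i\|^p\le h$. A sufficiently fine subdivision achieves this: a polygonal path of length $\ell$ and mesh $\rho$ costs at most $\ell\rho^{p-1}$, and $p>1$.

Let $b$ and $Z$ be as in Lemma EC.1, and let $U$ be uniform on $[N]^M$. The centers are

$$
\mu_m=\frac1Z\Big(b+\mathrm{Law}\big(x_{U+Q\tau e_m}\big)\Big),\qquad m\in[M].
$$

All of them have support $P$.

**Part 2. Every $k$ centers are close to one distribution.** Fix a $k$-set $S$, and let $y_*$ attain $s_*$. Let $\sigma:S\to[k]$ be a uniform random bijection independent of $U$. Write $J=J(S,\sigma,U)$ and define

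$$
\nu_S=\frac1Z\big(b+\mathrm{Law}(o_J+y_*)\big).
$$

For $j\in S$, we build a random chain as follows. The first step goes from $o_J+y_*$ to the tip $o_J+a_{\chi(\sigma(j))}$. Since $\sigma(j)$ is uniform on $[k]$, its expected cost is $s_*$. This tip lies in the conductor of the node $U+\zeta$, where

$$
\zeta=Q\,\mathbf 1_{\{i\in S:\ \chi(\sigma(i))=\chi(\sigma(j))\}}-Q(1-\tau)\,\mathbf 1_S .
$$

For $i\in S\setminus\{j\}$, the event $\chi(\sigma(i))=\chi(\sigma(j))$ has probability $1-\tau$. Hence $\mathbb E\zeta=Q\tau e_j$, and $\|\zeta\|_1\le Qk$.

By Lemma EC.2, we can extend the probability space to carry a node $U'$ with the law of $U+Q\tau e_j$ such that $\mathbb E\|U+\zeta-U'\|_1\le4Q^2k^2/N$. Continue the chain through the conductors and links of a shortest lattice path from $U+\zeta$ to $U'$, and end at $x_{U'}$. This path stays in the box $V$. Each link costs $2^p$, and each conductor costs at most $h$. Lemma EC.1 gives

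$$
\mathcal W_p^p(\nu_S,\mu_j)\le\varepsilon^p:=\frac1Z\Big(s_*+h+(2^p+h)\frac{4Q^2k^2}N\Big)\qquad\forall j\in S. \tag{EC.3}
$$

Thus the balls $\mathbb B(\mu_m,\varepsilon)$ are $k$-wise compatible.

**Part 3. No distribution is close to all centers.** Define

$$
\varphi_m(y)=\min_{v\in V}\big\{\operatorname{dist}(y,C_v)^p-g_m(v)\big\}.
$$

We claim that

$$
\sum_{m\in[M]}\varphi_m(y)\ge0\qquad\forall y\in\mathbb R^d. \tag{EC.4}
$$

Fix $y$, and let $C_{v_0}$ be a nearest conductor, at distance $t$. Since $\sum_mg_m(v_0)=0$, the sum in (EC.4) equals $\sum_m\min_vA_m(v)$, where

$$
A_m(v)=\operatorname{dist}(y,C_v)^p-\big(g_m(v)-g_m(v_0)\big).
$$

We have $A_m(v_0)=t^p$. If $\operatorname{dist}(y,C_v)>R$, then $A_m(v)\ge1$ by the choice of $R$.

By Lemma EC.3(c), all remaining nodes share one junction with $v_0$, so (EC.2) applies to them with a single set of active coordinates. If there are no such nodes, we regard every coordinate as inactive. By Lemma EC.3(b), their conductors are at distance at least $\max\{t,2-t\}\ge1$ from $y$.

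*Case (1): $t\le\eta$.* These conductors are at distance at least $2-\eta$. By (EC.2), $A_m(v)\ge0$ for all $m$ and $v$.

*Case (2): $t>\eta$.* For inactive $m$, we have $\min_vA_m(v)\ge\min\{\eta^p,\,1-\eta^p/2\}=\eta^p$. For the at most $k$ active indices, $\min_vA_m(v)\ge-2^p$. The sum is therefore at least

$$
(M-k)\eta^p-2^pk\ \ge\ \tfrac12M\eta^p-2^pk\ \ge\ 0 .
$$

This proves (EC.4).

Now set $\psi_m(x)=g_m(v)$ for $x\in P\cap C_v$. Then $\varphi_m(y)+\psi_m(x)\le\|y-x\|^p$, so every $\nu$ satisfies

$$
\mathcal W_p^p(\nu,\mu_m)\ge\int\varphi_m\,d\nu+\int\psi_m\,d\mu_m .
$$

Average over $m$. The first term is non-negative by (EC.4). The common mass $b$ contributes nothing to the second term, because $\sum_m\psi_m=0$. By linearity of $g_m$,

$$
\max_m\mathcal W_p^p(\nu,\mu_m)\ge\frac1{ZM}\sum_m\mathbb E\,g_m(U+Q\tau e_m)=\frac{\gamma Q\tau(1-1/M)}Z . \tag{EC.5}
$$

**Part 4. Conclusion.** Dividing (EC.5) by (EC.3) cancels $Z$ and gives

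$$
H_k^p\ \ge\ \frac{(2-\eta)^p\,\tau\,(1-1/M)}{(1+k/M)\,\big(s_*+h+4(2^p+h)Q^2k^2/N\big)} .
$$

Let $h\to0$, $N\to\infty$, $M\to\infty$, and finally $\eta\to0$. We obtain $H_k^p\ge2^p\tau/s_*$. ∎
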